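# A short proof of convergence of the efficient Robbins–Monro procedure for multivariate binary data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xiong and Xu (2018) proposed a Robbins–Monro procedure with a matrix gain for estimating several marginal quantiles from binary responses. We give a short, self-contained proof of their main convergence theorem and strengthen its conclusion to almost sure convergence. We assume that each marginal distribution function crosses its target level strictly, the initial error is square integrable and the starting covariance matrix is positive definite. The proof rests on one identity: the inverse of the working covariance matrix evolves additively. This makes the gain asymptotically diagonal, so that the coordinates can be treated one at a time. A singular starting covariance is also allowed when the initial error lies in its column space.

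**KEYWORDS** Almost sure convergence; binary response; information filter; quantile estimation; Robbins–Monro procedure

## 1. Introduction

Let $M$ be a distribution function, and suppose that a trial at level $x$ gives a binary response with mean $M(x)$. To locate the point $\theta$ with $M(\theta)=\alpha$, Robbins and Monro (1951) chose the levels recursively by

$$x_{n+1}=x_n-a_n(y_n-\alpha), \tag{1}$$

where $y_n$ is the response at $x_n$. They proved convergence in probability for suitable gains $a_n$, and Blum (1954) proved almost sure convergence. The asymptotically best gain is $\{n\dot M(\theta)\}^{-1}$, where the dot denotes a derivative (Chung, 1954; Sacks, 1958). To improve the estimation of extreme quantiles, Joseph (2004) replaced $\alpha$ in (1) by a sequence $b_n$, and computed $a_n$ and $b_n$ from a normal approximation.

Xiong and Xu (2018) extended this construction to $p$ marginal quantiles, using

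$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n), \tag{2}$$

where the matrix $A_n$ and the vector $\mathbf b_n$ come from a recursion for a covariance matrix $\Sigma_n$. Their main result, Theorem 2.4, states that $\mathbf x_n$ converges in probability to the vector of quantiles, whether or not the true distribution is normal. We know of no other proof of it than theirs. That proof starts from a mean square estimate for the whole error vector, with bounds for the cross terms, and extends it to varying $\mathbf b_n$ under a condition on a double series. It then shows that $\Sigma_n\to0$, finds the orders of the entries of $\Sigma_n$ by induction, and checks the double series.

Two of these steps need repair. Their Appendix 1 uses a positive lower bound on $\{M_j(x)-\alpha_j\}/(x-\theta_j)$ for all $x$, which a bounded marginal $M_j$ cannot satisfy. Their Appendix 4 obtains the required smallness of the off-diagonal entries through a suitable choice of $\Sigma_1$, whereas the theorem makes no such choice.

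In this paper, we work with $\Sigma_n^{-1}$ instead. For any positive definite $\Sigma_1$, its increments converge to a positive diagonal matrix, and hence so does $nA_n$. Each coordinate of (2) is then a scalar recursion (1) with a vanishing perturbation, which one supermartingale handles. No entrywise induction, cross-term estimate or double series is needed.

Both tools are known. Inverting a covariance recursion by the identity of Woodbury (1950) gives the information form of the Kalman filter. Ollivier (2018) uses that form to relate the filter to stochastic gradient descent, and Bercu, Godichon, and Portier (2020) use a related update for logistic regression. Requiring a restoring drift only outside a small neighbourhood of the root is classical (Blum, 1954; Dvoretzky, 1956). Our supermartingale is of the type in Robbins and Siegmund (1971), applied to a squared positive part as in Liu, Xie, and Zhang (2026, Section 3). Our contribution is to put the recursion of Xiong and Xu in information form and to draw the short proof from it.

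Section 2 states the convergence theorem and the two results behind it, whose proofs occupy Appendices 1–3. Section 3 gives two extensions, proved in Appendices 4 and 5. The only limit theorem for stochastic processes that we use is that a nonnegative supermartingale converges almost surely to a finite limit (Doob, 1953).

## 2. Main results

Let $M_1,\dots,M_p$ be the marginal distribution functions, let $\boldsymbol\alpha\in(0,1)^p$, and let $M_j(\theta_j)=\alpha_j$. Put

$$\mathbf z_n=\mathbf x_n-\boldsymbol\theta,\qquad h_j(z)=M_j(\theta_j+z)-\alpha_j .$$

The vector $\boldsymbol\theta$ may be fixed, or it may be a location parameter drawn from a prior. In both cases $h_j$ is a nonrandom, nondecreasing function with $|h_j|<1$. The responses $\mathbf y_n$ lie in $\{0,1\}^p$, and $\mathcal F_n$ is the $\sigma$-field generated by $\mathbf z_1,\mathbf y_1,\dots,\mathbf y_{n-1}$. We assume that, for all $j$, $n$ and $\delta>0$,

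$$h_j(-\delta)<0<h_j(\delta),\qquad \mathrm E(y_{jn}\mid\mathcal F_n)=\alpha_j+h_j(z_{jn}),\qquad \mathrm E\|\mathbf z_1\|^2<\infty. \tag{3}$$

The model of Xiong and Xu satisfies (3). In particular, their assumption $\dot M_j(\theta_j)>0$ implies the first condition.

We begin with general nonrandom coefficients $A_n=(a_{jk,n})$ and $\mathbf b_n\in[0,1]^p$.

**Theorem 2.1:** *Assume (3). Suppose that $\mathbf b_n\to\boldsymbol\alpha$ and that, for each $j$, $a_{jj,n}>0$ for all large $n$ and*

$$\sum_n a_{jj,n}=\infty,\qquad \sum_n a_{jj,n}^2<\infty,\qquad \frac{a_{jk,n}}{a_{jj,n}}\to0\quad(k\ne j). \tag{4}$$

*Then the procedure (2) satisfies $\mathbf x_n\to\boldsymbol\theta$ almost surely.*

The case $\mathbf b_n=\boldsymbol\alpha$ gives Theorem 2.1 of Xiong and Xu.

Next we define the efficient coefficients. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\beta_1,\dots,\beta_p>0$ and put $G_j(z)=\Phi\{\Phi^{-1}(\alpha_j)+\beta_jz\}$. For a positive semidefinite matrix $\Sigma$, let $\mathbf Z\sim N(\mathbf 0,\Sigma)$. Given $\mathbf Z$, let $Y_1,\dots,Y_p$ be independent Bernoulli variables with means $G_j(Z_j)$. Define

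$$\mathbf b(\Sigma)=\mathrm E(\mathbf Y),\qquad C(\Sigma)=\operatorname{cov}(\mathbf Y),\qquad D(\Sigma)=\operatorname{diag}\{\mathrm E\,\dot G_j(Z_j)\}.$$

Gaussian integration by parts gives $\mathrm E\{Z_jG_k(Z_k)\}=\sigma_{jk}\,\mathrm E\,\dot G_k(Z_k)$, that is,

$$\operatorname{cov}(\mathbf Z,\mathbf Y)=\Sigma D(\Sigma). \tag{5}$$

Starting from a given $\Sigma_1$, and writing $C_n=C(\Sigma_n)$ and $D_n=D(\Sigma_n)$, the efficient procedure uses

$$A_n=\Sigma_nD_nC_n^{-1},\qquad \mathbf b_n=\mathbf b(\Sigma_n),\qquad \Sigma_{n+1}=\Sigma_n-\Sigma_nD_nC_n^{-1}D_n\Sigma_n. \tag{6}$$

By (5), these are equations (14) and (15) of Xiong and Xu. Their equations (11)–(13) evaluate the expectations in closed form, but we do not need those expressions.

The key fact is that (6) can be rewritten as

$$\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+H(\Sigma_n), \tag{7}$$

where $H$ is continuous, its values are positive definite, and $H(0)$ is diagonal. This leads to the following limits.

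**Theorem 2.2:** *Let $\Sigma_1$ be positive definite and let all $\beta_j>0$. Then the sequences in (6) are well defined, and*

$$\Sigma_n\to0,\qquad \mathbf b_n\to\boldsymbol\alpha,\qquad nA_n\to\operatorname{diag}(d_1^{-1},\dots,d_p^{-1}),$$

*where $d_j=\beta_j\,\phi\{\Phi^{-1}(\alpha_j)\}$.*

The first two limits are those of Theorem 2.3 of Xiong and Xu. The third shows at once that (4) holds, and so gives their main theorem with a stronger conclusion.

**Theorem 2.3:** *Assume (3). For every positive definite $\Sigma_1$ and all $\beta_j>0$, the procedure (2) with coefficients (6) satisfies $\mathbf x_n\to\boldsymbol\theta$ almost surely, and hence in probability.*

We close with three comments. (i) Xiong and Xu take $\beta_j=\dot M_j(\theta_j)/\phi\{\Phi^{-1}(\alpha_j)\}$. Then $d_j=\dot M_j(\theta_j)$, so the gain in each coordinate is asymptotically the classical optimal one. Convergence does not depend on this choice. (ii) The actual responses in one trial need not be conditionally independent, since (3) concerns only their means. (iii) The matrix $\Sigma_n$ is the working covariance generated by (6). We never assume that it equals $\operatorname{cov}(\mathbf z_n)$.

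## 3. Extensions

The results of this section are not used in the proof of Theorem 2.3.

### 3.1. Singular $\Sigma_1$

Xiong and Xu work with a density for $\mathbf z_n$, so their $\Sigma_1$ is implicitly nonsingular. The same method covers a degenerate prior.

**Theorem 3.1:** *Assume (3), let all $\beta_j>0$, and let $\Sigma_1$ be positive semidefinite with column space $L$. Then the sequences in (6) are well defined, $\Sigma_n\to0$ and $\mathbf b_n\to\boldsymbol\alpha$. The resulting procedure satisfies $\mathbf x_n\to\boldsymbol\theta$ almost surely if and only if $\mathbf z_1\in L$ almost surely.*

The condition holds automatically when $\boldsymbol\theta$ has a prior with mean $\mathbf x_1$ and covariance $\Sigma_1$, because then $\mathrm E\{(\mathbf c^\top\mathbf z_1)^2\}=\mathbf c^\top\Sigma_1\mathbf c=0$ for every $\mathbf c\perp L$.

### 3.2. Summable bias

Theorem 2.2 of Xiong and Xu concerns general coefficients that satisfy (4) and

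$$\sum_{n\ge2}\sum_{s<n}\|A_s^\top A_n(\boldsymbol\alpha-\mathbf b_n)\|_1<\infty, \tag{8}$$

where $\|\cdot\|_1$ is the sum of the absolute values of the entries. It is contained in the next result.

**Theorem 3.2:** *Theorem 2.1 remains true when the assumption $\mathbf b_n\to\boldsymbol\alpha$ is replaced by $\sum_n\|A_n(\boldsymbol\alpha-\mathbf b_n)\|_1<\infty$. Under its assumptions on $A_n$, this condition follows from (8).*

## Appendices

### Appendix 1. Proof of Theorem 2.1

Fix $j$ and $\delta>0$, and put $a_n=a_{jj,n}$ and $\eta=h_j(\delta)/2\in(0,1/2)$. For large $n$, the $j$th coordinate of (2) reads

$$z_{j,n+1}=z_{jn}-a_n(y_{jn}-\alpha_j+\varepsilon_n),\qquad \varepsilon_n=\alpha_j-b_{jn}+\sum_{k\ne j}\frac{a_{jk,n}}{a_n}(y_{kn}-b_{kn}).$$

Since $|y_{kn}-b_{kn}|\le1$, there is a nonrandom $N$ such that $a_n>0$ and $|\varepsilon_n|\le\eta$ for $n\ge N$.

Let $v_n=(z_{jn}-\delta)_+$, where $s_+=\max(s,0)$. It is square integrable, because $\mathbf z_1$ is and each step is bounded. The inequality $(s+t)_+\le|s_++t|$ gives

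$$v_{n+1}^2\le\{v_n-a_n(y_{jn}-\alpha_j+\varepsilon_n)\}^2 .$$

If $v_n>0$, then $\mathrm E(y_{jn}-\alpha_j\mid\mathcal F_n)=h_j(z_{jn})\ge2\eta$. Hence, with $K=4$,

$$\mathrm E(v_{n+1}^2\mid\mathcal F_n)\le v_n^2-2\eta a_nv_n+Ka_n^2,\qquad n\ge N. \tag{A1}$$

It follows that

$$v_n^2+2\eta\sum_{k=N}^{n-1}a_kv_k+K\sum_{k\ge n}a_k^2,\qquad n\ge N,$$

is a nonnegative supermartingale, so it has a finite limit almost surely. Its middle term is nondecreasing, so $\sum_k a_kv_k<\infty$, and therefore $v_n$ converges. Since $\sum_k a_k=\infty$, the limit of $v_n$ is zero.

Thus $\limsup_n z_{jn}\le\delta$ almost surely. The same argument for $-z_{jn}$, with $\eta=-h_j(-\delta)/2$, gives $\liminf_n z_{jn}\ge-\delta$. Letting $\delta$ run through $1,1/2,1/3,\dots$ completes the proof. ∎

### Appendix 2. Proof of Theorem 2.2

We write $S\succeq T$ when $S-T$ is positive semidefinite, and omit the argument $\Sigma$ where it is clear. By (5) and the law of total covariance,

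$$R:=C-D\Sigma D=\operatorname{cov}(\mathbf Y-D\mathbf Z)\succeq\mathrm E\operatorname{cov}(\mathbf Y\mid\mathbf Z)=\operatorname{diag}\big(\mathrm E[G_j(Z_j)\{1-G_j(Z_j)\}]\big).$$

So $R$ and $C$ are positive definite for every $\Sigma\succeq0$. As $D$ is diagonal with positive diagonal entries, $H:=DR^{-1}D$ is positive definite too. Writing $\mathbf Z=\Sigma^{1/2}\boldsymbol\xi$ with $\boldsymbol\xi$ standard normal, bounded convergence shows that $\mathbf b$, $C$ and $D$, and hence $H$, are continuous in $\Sigma$. At $\Sigma=0$ their values are

$$\mathbf b(0)=\boldsymbol\alpha,\qquad C_0=\operatorname{diag}\{\alpha_j(1-\alpha_j)\},\qquad D_0=\operatorname{diag}(d_j),\qquad H_0=D_0C_0^{-1}D_0 .$$

The Woodbury identity, which can be checked by multiplying out, states that for positive definite $P$ and $R$ and any conformable $V$,

$$(P+V^\top R^{-1}V)^{-1}=P^{-1}-P^{-1}V^\top(R+VP^{-1}V^\top)^{-1}VP^{-1}. \tag{A2}$$

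Take $P=\Sigma_n^{-1}$, $V=D_n$ and $R=R(\Sigma_n)$. Then $R+VP^{-1}V^\top=C_n$, so the right side of (A2) is $\Sigma_{n+1}$. Hence every $\Sigma_n$ is positive definite, (7) holds, and

$$\Sigma_{n+1}^{-1}=\Sigma_1^{-1}+H(\Sigma_1)+\dots+H(\Sigma_n). \tag{A3}$$

By (6), every $\Sigma_n$ lies in the compact set $\{\Sigma:\Sigma_1\succeq\Sigma\succeq0\}$, on which $H\succeq cI$ for some $c>0$. So (A3) gives $\Sigma_{n+1}^{-1}\succeq ncI$, and thus $\Sigma_n\to0$. By continuity, $\mathbf b_n\to\boldsymbol\alpha$ and $H(\Sigma_n)\to H_0$. Dividing (A3) by $n+1$ now yields $n^{-1}\Sigma_n^{-1}\to H_0$. Therefore

$$nA_n=(n\Sigma_n)D_nC_n^{-1}\to H_0^{-1}D_0C_0^{-1}=D_0^{-1}.\qquad ∎$$

### Appendix 3. Proof of Theorem 2.3

By Theorem 2.2, $\mathbf b_n\to\boldsymbol\alpha$, $na_{jj,n}\to d_j^{-1}>0$, and $na_{jk,n}\to0$ for $k\ne j$. These limits imply the hypotheses of Theorem 2.1. ∎

### Appendix 4. Proof of Theorem 3.1

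The case $\Sigma_1=0$ is trivial. Otherwise, let the columns of $U$ be an orthonormal basis of $L$, so that $\Sigma_1=UP_1^{-1}U^\top$ with $P_1$ positive definite. Applying (A2) with $V=D_nU$ gives, by induction,

$$\Sigma_n=UP_n^{-1}U^\top,\qquad P_{n+1}=P_n+U^\top H(\Sigma_n)U .$$

As in Appendix 2, $P_{n+1}\succeq ncI$. So $\Sigma_n\to0$, $\mathbf b_n\to\boldsymbol\alpha$ and $P_n/n\to U^\top H_0U$. Hence

$$nA_n\to\Gamma W,\qquad \Gamma=U(U^\top H_0U)^{-1}U^\top,\qquad W=D_0C_0^{-1}=\operatorname{diag}(w_j),$$

where all $w_j>0$. Note that $\mathbf z^\top H_0\Gamma=\mathbf z^\top$ for $\mathbf z\in L$.

Every step $A_n(\mathbf y_n-\mathbf b_n)$ lies in $L$, so the component of $\mathbf z_n$ orthogonal to $L$ never changes. This proves necessity. For sufficiency, let $\mathbf z_1\in L$, so that all $\mathbf z_n\in L$.

Write $\|\mathbf z\|_*=(\mathbf z^\top H_0\mathbf z)^{1/2}$ and fix $\delta>0$. Put $v_n=(\|\mathbf z_n\|_*-\delta)_+$ and $\mathbf e_n=\mathbf z_n/\|\mathbf z_n\|_*$, with $\mathbf e_n=\mathbf 0$ if $\mathbf z_n=\mathbf 0$. Since $\|\mathbf z_n-v_n\mathbf e_n\|_*\le\delta$, the triangle inequality gives

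$$v_{n+1}^2\le\|v_n\mathbf e_n-A_n(\mathbf y_n-\mathbf b_n)\|_*^2\le v_n^2-2v_n\mathbf e_n^\top H_0A_n(\mathbf y_n-\mathbf b_n)+Kn^{-2}$$

for some constant $K$. Moreover,

$$n\,\mathbf e_n^\top H_0A_n\,\mathrm E(\mathbf y_n-\mathbf b_n\mid\mathcal F_n)=\sum_{j=1}^p w_je_{jn}h_j(z_{jn})+o(1),$$

where the remainder is bounded by a nonrandom sequence tending to zero.

Every term of the last sum is nonnegative. Choose $\kappa>0$ such that $\max_j|z_j|\ge\kappa\|\mathbf z\|_*$ for all $\mathbf z$. If $v_n>0$, the term with the largest $|z_{jn}|$ is at least

$$2\eta:=\kappa\min_j\big[w_j\min\{h_j(\kappa\delta),-h_j(-\kappa\delta)\}\big]>0 .$$

Thus (A1) holds for all large $n$ with $a_n=1/n$, and the supermartingale of Appendix 1 gives $v_n\to0$ almost surely. Since $\delta$ is arbitrary, $\mathbf z_n\to\mathbf 0$ almost surely. ∎

### Appendix 5. Proof of Theorem 3.2

Put $\mathbf t_n=\sum_{k\ge n}A_k(\boldsymbol\alpha-\mathbf b_k)$, which is nonrandom and tends to zero. Then $\mathbf u_n=\mathbf z_n-\mathbf t_n$ satisfies

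$$\mathbf u_{n+1}=\mathbf u_n-A_n(\mathbf y_n-\boldsymbol\alpha).$$

For large $n$, $u_{jn}>\delta$ implies $z_{jn}>\delta/2$, and $u_{jn}<-\delta$ implies $z_{jn}<-\delta/2$. So the argument of Appendix 1 applies to $u_{jn}$, with $\boldsymbol\alpha$ in place of $\mathbf b_n$ and $h_j(\pm\delta/2)$ in place of $h_j(\pm\delta)$. It gives $\mathbf u_n\to\mathbf 0$, and hence $\mathbf z_n\to\mathbf 0$, almost surely.

Finally, by (4), $A_s$ is strictly diagonally dominant, and so invertible, for all large $s$. Keeping only the terms of (8) with one such $s$ shows that $\sum_n\|A_n(\boldsymbol\alpha-\mathbf b_n)\|_1<\infty$. ∎
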